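# Sequential optimal designs on the Schauder basis: the exact location set and the case of A-optimality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal Designs, Exact Designs, Sequential Designs, Schauder Basis, Wavelets. MSC 62K05, 62L05.

**Abstract**

Cohen, Déjean and Gadat proved that, for a regression on $p$ Schauder functions, the next D-optimal point is one of at most $3p$ singular points. We show that the $p$ peaks of the functions suffice, for any past design and any number of added points, and that no peak can be dropped. We also give a version in every dimension. Their A-optimal analogue rested on a conjecture. We disprove the conjecture and the analogue, and replace them by unconditional theorems. In particular, the sequential A-optimal rule started from the peaks stays on the peaks and is exactly optimal for every horizon. Lastly, we show that for the usual smooth wavelets no countable set locates the optimal point for all past designs.

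## 1 Introduction

This paper determines where a noisy signal should be evaluated next when it is fitted on finitely many Schauder triangle functions. The observations are

$$f(x)=\eta(x)+\sigma\zeta(x),\qquad x\in E=[0,1]^d,$$

where $\zeta$ is a white noise. The signal $\eta$ is estimated by least squares on a family $I$ of $p$ functions. Some points have already been used, and new ones must be chosen.

The closest work is [CDG12], whose statements we number as in the version of June 8, 2011. Its Theorem 1 places the next D-optimal point, for $d=1$, in the set $\mathcal S(I)$ of peaks and support endpoints. Its Theorem 2 does the same for ridge regression. Its Conjecture 1 asserts that the minima of $u\mapsto\det(tC+M_{\mathbf x\cup u}^{-1})$ lie in $\mathcal S(I)$ for all $t>0$ and all positive matrices $C$, where $M$ is the information matrix. Assuming this, its Theorem 3 locates the A-optimal points. Its conclusion asks for an extension to smooth bases. We know of no later progress on these questions.

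Most related results concern design measures on complete spaces of functions: splines in [SV69], Haar wavelets in [HT94], and spline wavelets in [MZWF17]. For first-degree regression on a simplex, the optimality of measures carried by the vertices is known [DP99, GJS16]. Our designs are exact, part of them is imposed, and $I$ may have arbitrary gaps, as happens in the model selection of [CDG12]. The span of $I$ is then not a full spline space.

We borrow three ideas: the study of the convex hull of the regression vectors [E52], peaked partitions of unity [MP67], and greedy allocation for separable convex costs [F66, W12].

Our contribution has three parts.

1. For the D-criterion, we replace $\mathcal S(I)$ by the smallest possible set, and we treat batches and higher dimensions (Theorem 1).
2. For trace criteria, we disprove the conjecture (Theorem 2) and prove unconditional location results (Theorems 3 to 6).
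3. For smooth bases, we show that location fails for arbitrary past designs (Theorem 7).

Section 2 fixes the notation. Sections 3 and 4 state the results for the Schauder basis and for smooth bases. The proofs are in the appendix.

## 2 Model

### 2.1 Families and criteria

For a dyadic interval $\Delta=[t2^{-r},(t+1)2^{-r}]\subset[0,1]$, let $y_\Delta$ be its midpoint. The hat function $h_\Delta$ equals $1$ at $y_\Delta$, vanishes outside the interior of $\Delta$, and is affine on each half. The Schauder function of [CDG12] is $\Lambda_\Delta=h_\Delta/(2\sqrt{|\Delta|})$. For a box $R=\Delta_1\times\dots\times\Delta_d$, let $h_R$ and $\Lambda_R$ be the tensor products. The centre $y_R$ is the *peak* of $R$.

Let $I=\{R_1,\dots,R_p\}$ be a family of boxes, with set of peaks $\mathcal P(I)=\{y_1,\dots,y_p\}$. Write $\bar\Lambda=(\Lambda_{R_i})_{i\le p}$. For a design $\mathbf x=(x_1,\dots,x_n)$, with repetitions allowed, put

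$$M_{\mathbf x}=\sum_k\bar\Lambda(x_k)\bar\Lambda(x_k)^T,\qquad v_{\mathbf x}(u)=\bar\Lambda(u)^TM_{\mathbf x}^{-1}\bar\Lambda(u),\qquad \Phi_C(\mathbf x)=\operatorname{Tr}(CM_{\mathbf x}^{-1}).$$

Here $C$ is positive definite, and $\Phi_C=+\infty$ for singular designs. The choice $C=Id$ is the A-criterion. The choice $C=\mu:=\int_E\bar\Lambda\bar\Lambda^T$ is the integrated variance.

Given $\mathbf x$, a batch $\mathbf u\in E^m$ is *D-optimal* if it maximizes $\det M_{\mathbf x\cup\mathbf u}$, and *$\Phi_C$-optimal* if it minimizes $\Phi_C(\mathbf x\cup\mathbf u)$. For $m=1$ we speak of an optimal point. The *sequential rule* adds one optimal point of $E$ at each step.

Let $\bar I$ be the family of all intersections of members of $I$ that have nonempty interior. Each is the intersection of at most $d$ members. We call $I$ *closed* if $\bar I=I$. Two dyadic intervals whose interiors meet are nested. Hence **every one-dimensional family is closed**, and so is every Cartesian product of such families.

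A one-dimensional family is a *tree* if it contains all dyadic ancestors of its members.

### 2.2 Cardinal functions

If $y_{R'}$ is interior to $R$, then $R'\subset R$. The matrix $F=(\bar\Lambda(y_1),\dots,\bar\Lambda(y_p))$ is therefore triangular, with nonzero diagonal, when the boxes are ordered by volume. The vector of *cardinal functions* $L=F^{-1}\bar\Lambda$ satisfies $L(y_i)=e_i$. Set

$$N=\sum_kL(x_k)L(x_k)^T,\qquad K=N^{-1},\qquad \Gamma=F^{-1}CF^{-T},\qquad\gamma_i=\Gamma_{ii}.$$

Then $\det M_{\mathbf x}=(\det F)^2\det N$, $v_{\mathbf x}=L^TKL$ and $\Phi_C(\mathbf x)=\operatorname{Tr}(\Gamma K)$.

Adding a point $u$ multiplies the determinant by $1+v_{\mathbf x}(u)$. By the Sherman–Morrison formula, it decreases $\Phi_C$ by $G(L(u))$, where

$$G(\ell)=\frac{\ell^TK\Gamma K\ell}{1+\ell^TK\ell}.\tag{1}$$

## 3 Optimization of the design with the Schauder basis

### 3.1 D-optimal designs

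**Theorem 1** *Let $I$ be any finite family of boxes, $B$ any positive semidefinite matrix, and $m\ge1$.*

*(i) The maximum of $\det(B+M_{\mathbf u})$ over $\mathbf u\in E^m$ is attained in $\mathcal P(\bar I)^m$. If $B$ is nonsingular, every maximizer lies in $\mathcal P(\bar I)^m$. For closed $I$, and in particular for $d=1$, the $p$ peaks thus suffice.*

*(ii) If $I$ is closed, each peak is the only D-optimal point for some nonsingular design.*

*(iii) If $I$ is closed and $n\ge p$, the maximizers of $\det M_{\mathbf x}$ over $E^n$ are exactly the designs made of peaks whose $p$ counts differ by at most one. The sequential rule started from the $p$ peaks produces such a design at every step.*

The choices $m=1$ and $B=M_{\mathbf x}$ or $B=M_{\mathbf x}+\theta Id$ sharpen Theorems 1 and 2 of [CDG12]. For a tree, $\mathcal S(I)=\mathcal P(I)\cup\{0,1\}$. For sparse families the number of candidates drops by a factor of up to three, and (ii) shows that no further reduction is possible.

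**Remark 1** For families that are not closed, intersections are needed, and the bound $|\mathcal P(\bar I)|\le p^d$ has the right order. Section 6.1 gives families that require $(p/d)^d$ candidates.

### 3.2 The conjecture

**Theorem 2** *Let $I=\{[0,1],[0,\frac12],[\frac14,\frac12]\}$ and $\mathbf x=(\frac\varepsilon4,\frac5{16},1-\frac\varepsilon2)$, with $\varepsilon>0$ small enough. No minimizer of $u\mapsto\operatorname{Tr}(M_{\mathbf x\cup u}^{-1})$ belongs to $\mathcal S(I)$. For $t$ large enough, the same holds for $u\mapsto\det(t\,Id+M_{\mathbf x\cup u}^{-1})$.*

Conjecture 1 and the conclusion of Theorem 3 of [CDG12] thus fail already for $C=Id$. A hypothesis on the past design cannot be avoided.

### 3.3 A-optimal designs

Let $\rho\in[0,1)$ be the least nonnegative number with $\Gamma_{ij}\le\rho\sqrt{\gamma_i\gamma_j}$ for all $i\neq j$. Put

$$a=\Big\lceil\frac1{1-\rho}\Big\rceil,\qquad n_*=p+a\sum_i\sqrt{\gamma_i/\gamma_{\min}},\qquad \gamma_{\min}=\min_i\gamma_i.$$

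**Theorem 3** *Let $I$ be closed and $C$ positive definite.*

*(i) Suppose that $\mathbf x$ is made of peaks and contains each of them at least $a$ times. For every $m$, every $\Phi_C$-optimal batch is made of peaks, and $m$ steps of the sequential rule give an optimal batch. This rule selects a peak maximizing $\gamma_i/(n_i(n_i+1))$, where $n_i$ is the current count of $y_i$.*

*(ii) If $n\ge n_*$, every minimizer of $\Phi_C$ over $E^n$ is made of peaks. The sequential rule started from $a$ copies of each peak gives such a minimizer.*

The value of $a$ in (i) is optimal up to one unit (Section 6.2). For the A-criterion, an identity specific to the Schauder basis shows that one copy of each peak is always enough.

**Theorem 4** *Let $d=1$, $C=Id$, and let $I=\{\Delta_1,\dots,\Delta_p\}$ be arbitrary. Then $\rho=0$ and $4|\Delta_i|\le\gamma_i\le6|\Delta_i|$, so that Theorem 3 holds with $a=1$. Moreover, if $\mathbf x$ is made of peaks and misses exactly one, the missing peak is the only A-optimal point.*

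Consequently, an algorithm that starts from the peaks, adds at most one function per step and never deletes one, stays on the peaks forever.

Deleting functions leaves points in the design that are no longer peaks. The next two results allow for such points.

**Theorem 5** *Let $I$ be a tree and let $\mathbf x$ be a nonsingular design with $v_{\mathbf x}\le1$ on $\mathcal P(I)$. Then every $\Phi_\mu$-optimal batch is made of peaks. The constant $1$ cannot be replaced by any larger number.*

The hypothesis holds as soon as $\mathbf x$ contains every peak, whatever its other points are, because then $N\succeq Id$.

**Theorem 6** *Let $I$ be any finite family of boxes and $C$ positive definite. From any nonsingular initial design, the sequential $\Phi_C$-rule selects only finitely many points outside $\mathcal P(\bar I)$.*

## 4 Optimization of the design with smooth bases

In this section $d=1$, and $\bar\Lambda$ is a general vector of $p$ linearly independent functions.

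**Theorem 7** *Assume that $\bar\Lambda$ is of class $C^1$ and that one of the following holds:*

*(a) $\bar\Lambda$ is 1-periodic and $\bar\Lambda'$ never vanishes;*

*(b) $\bar\Lambda'$ does not vanish on some open interval $J\subset(0,1)$, and one component of $\bar\Lambda$ vanishes outside $J$.*

*Then for every countable set $Z$ there is a nonsingular design with no D-optimal point in $Z$.*

Every compactly supported $C^1$ wavelet has finite families satisfying (b). It suffices to include one element whose derivative has no zero on $J$, and a finer element supported in $J$. The periodized Meyer spaces of dimension $2^j\ge4$ satisfy (a), since they contain $\cos2\pi x$ and $\sin2\pi x$. So the dyadic location theorem does not extend to these bases.

A weaker statement survives for complete levels and past designs on the grid.

**Proposition 1** *Let $p=2^j\ge2$. Let $\varphi$ be a real continuous 1-periodic function with nonnegative summable Fourier coefficients $c_\nu$, with $c_{p/2}>0$. Suppose that the $p$ functions $\varphi(\cdot-k/p)$ are independent, and take them as the model. If $\mathbf x$ is made of the grid points $k/p$ (mod 1) and contains each of them, the D-optimal points are exactly the least visited grid points.*

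This covers periodized Meyer spaces and periodic splines of odd degree. The proof uses the classical formulas for interpolation by translates [S73, L81].

## 5 Conclusion

For any one-dimensional Schauder family, the peaks form the exact location set of sequential D-optimal designs. For trace criteria, location can fail, but it holds once the peaks have been observed in the sense of Theorems 3 to 5, and it always holds after finitely many steps.

We have not determined the exact $\Phi_C$-optimal designs for $n<n_*$. We also do not know whether $a$ can be lowered by one unit in Theorem 3(i) when $a\ge2$.

## 6 Appendix

### 6.1 Location for the D-criterion

Let $\mathbb T=\{\ell\in\mathbb R^p:\ell_i\ge0,\ \sum_i\ell_i\le1\}$.

**Lemma 1** *Let $d=1$. Then $L(E)\subset\mathbb T$, and $L_i=\sum_jU_{ij}h_{\Delta_j}$ with $U_{ii}=1$ and $U_{ij}\le0$ for $j\ne i$. In particular $0\le L_i\le h_{\Delta_i}$, so $L_i(x)=1$ only at $x=y_i$.*

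**Proof:** We use induction on $p$, the case $p=1$ being clear. Let $\Delta_p=[\alpha,\beta]$ be a shortest interval of $I$. Let $L^0=(L^0_i)_{i<p}$ be the cardinal functions of the other intervals. They are affine on $\Delta_p$, and $h_{\Delta_p}$ vanishes at $y_1,\dots,y_{p-1}$. Therefore

$$L_p=h_{\Delta_p},\qquad L_i=L_i^0-L_i^0(y_p)\,h_{\Delta_p}\quad(i<p).$$

Since $L_i^0(y_p)\ge0$, the claim on $U$ follows.

Outside $(\alpha,\beta)$ we have $L=(L^0,0)\in\mathbb T$. Also $L(y_p)=e_p\in\mathbb T$, and $L$ is affine on $[\alpha,y_p]$ and on $[y_p,\beta]$. The convexity of $\mathbb T$ ends the proof. □

Let $\mathcal H$ be the convex hull of $L(E)$. It is compact and contains $L(0)=0$.

**Lemma 2** *In any dimension, if $L(x)$ is a nonzero extreme point of $\mathcal H$, then $x\in\mathcal P(\bar I)$. If $I$ is closed, then $\mathcal H=\mathbb T$, and $L(x)=e_i$ only at $x=y_i$.*

**Proof:** Write $x=(\xi_1,\dots,\xi_d)$ and fix $k\le d$. Let $x^z$ be the point $x$ with $\xi_k$ replaced by $z$. For $R\in I$, the function $z\mapsto\Lambda_R(x^z)$ is a constant times the hat of the $k$-th side of $R$. Let $J$ be the set of sides that occur with a nonzero constant. It is nonempty because $L(x)\neq0$.

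The components of $z\mapsto L(x^z)$ span the same space as the hats of $J$. With $L^J_\Delta$ the cardinal functions of $J$, we get

$$L(x^z)=\sum_{\Delta\in J}L_\Delta^J(z)\,L(x^{y_\Delta}),$$

and the $|J|$ vectors $L(x^{y_\Delta})$ are linearly independent.

By Lemma 1, $L(x)$ is a convex combination of these vectors and $0$. As it is extreme and nonzero, some coefficient $L^J_\Delta(\xi_k)$ equals $1$, whence $\xi_k=y_\Delta$. Thus some box $R^k\in I$ has $x$ in its interior and has its $k$-th side centred at $\xi_k$.

The box $R^*=\bigcap_kR^k$ has $x$ in its interior, so it belongs to $\bar I$. Its $k$-th side is a dyadic subinterval of the $k$-th side of $R^k$, and contains the midpoint of the latter in its interior. The two sides are therefore equal, and $x=y_{R^*}$.

If $I$ is closed, all extreme points of $\mathcal H$ are among $0,e_1,\dots,e_p$, so $\mathcal H=\mathbb T$. Finally, $L(x)=e_i$ forces $x$ to be a peak, which must be $y_i$. □

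**Proof of Theorem 1:** (i) Suppose that $B$ is nonsingular, and let $u$ be a point of a maximizer. Let $B'$ be $B$ plus the contributions of the other $m-1$ points. Then $L(u)$ maximizes the positive definite form $\ell\mapsto\ell^TF^TB'^{-1}F\ell$ on $L(E)$, hence on $\mathcal H$. By strict convexity, $L(u)$ is a nonzero extreme point, and Lemma 2 applies.

For singular $B$, the maxima over $E^m$ and over $\mathcal P(\bar I)^m$ agree for $B+\varepsilon Id$. Let $\varepsilon\to0$.

(ii) Take $y_i$ once and every other peak twice. Then $v_{\mathbf x}$ equals $1$ at $y_i$ and $1/2$ at the other peaks. Apply (i).

(iii) Suppose that a maximizer contains points that are not peaks. By (i) with $m=1$, we can replace them by peaks, one at a time and without changing the determinant, until a single one, $u$, remains. The other points contribute $\operatorname{diag}(n_i)$ to $N$. At most one $n_i$ is zero, because the maximum is positive.

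If no $n_i$ is zero, (i) shows that $u$ is a peak. If $n_j=0$, then $\det N=L_j(u)^2\prod_{i\ne j}n_i$, and Lemma 2 forces $u=y_j$. Both cases are contradictory.

So every maximizer is made of peaks, and $\det N=\prod_in_i$. This product is maximal exactly for balanced counts. The sequential rule selects a peak maximizing $1+1/n_i$, so it preserves balance. □

**Proof of Remark 1:** Let $d\ge2$, and choose $\varepsilon\in(0,1)$ with $d(1-\varepsilon)^{2(d-1)}>d-1$. Take $s$ dyadic intervals of equal length on which $h_{[0,1]}\ge1-\varepsilon$. Let $I$ consist of the $p=ds$ boxes with one side among these intervals and all other sides equal to $[0,1]$. No box contains another, so $L_i=h_{R_i}$.

Select boxes $R^1,\dots,R^d$, with $R^k$ short in direction $k$. Observe their peaks once and all other peaks $\nu$ times. As $\nu\to\infty$, $v_{\mathbf x}\to\sum_kh_{R^k}^2$.

This limit exceeds $d-1$ at the centre of $\bigcap_kR^k$. That box is minimal in $\bar I$, so at every other point of $\mathcal P(\bar I)$ some $h_{R^k}$ vanishes, and the limit is at most $d-1$. By Theorem 1(i), each of the $s^d$ centres is the only optimal point for some design. □

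### 6.2 Location for trace criteria

**Proof of Theorem 2:** The peaks are $(y_1,y_2,y_3)=(\frac12,\frac14,\frac38)$, and $\mathcal S(I)$ consists of these points, $0$ and $1$. For $C=Id$, the number $g^T\Gamma g$ is the sum of the squared Schauder coefficients of $\sum_ig_iL_i$:

$$g^T\Gamma g=4g_1^2+2\Big(g_2-\frac{g_1}2\Big)^2+\Big(g_3-\frac{g_1+g_2}2\Big)^2.$$

With $w=e_3-e_2$, this gives $e_1^T\Gamma e_1=\frac{19}4$, $w^T\Gamma w=\frac{17}4$ and $e_1^T\Gamma w=\frac14$.

The values of $L$ on the design are $\varepsilon e_2$, $\frac12(e_2+e_3)$ and $\varepsilon e_1$. Hence

$$K=\varepsilon^{-2}(e_1e_1^T+ww^T)+4e_3e_3^T.$$

Put $\alpha=\ell_1$ and $\beta=\ell_3-\ell_2$. If $(\alpha,\beta)\ne(0,0)$, then (1) yields

$$\lim_{\varepsilon\to0}\varepsilon^2G(\ell)=\frac{19\alpha^2+2\alpha\beta+17\beta^2}{4(\alpha^2+\beta^2)}.$$

At the peaks this limit is $\frac{19}4$ or $\frac{17}4$. At $0$ and $1$ the gain is zero. At $u=\frac{15}{32}$ we have $L(u)=(\frac34,0,\frac14)$, and the limit is $\frac{97}{20}>\frac{19}4$. For small $\varepsilon$, this point is thus strictly better than all five points of $\mathcal S(I)$.

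The second claim follows from $\det(t\,Id+A)=t^3+t^2\operatorname{Tr}A+O(t)$ as $t\to\infty$. □

**Proof of Theorem 3:** Consider any nonsingular design of $n$ points. Its vectors $\ell^k=L(x_k)$ lie in $\mathbb T$ by Lemma 2. Define

$$q(t)=t-(1-\rho)t(1-t),\qquad s_i=\sum_k\ell_i^k,\qquad b_i=\sum_kq(\ell^k_i).$$

Then $\sum_is_i\le n$ and $0<b_i\le s_i$. Moreover, $b_i=s_i$ only if every $\ell_i^k$ is $0$ or $1$.

*Step 1: a separable lower bound.* Let $Y=\operatorname{diag}(1/b_i)$ and $w_i=\sqrt{\gamma_i}/b_i$. For $\ell\in\mathbb T$, the inequality $2w_iw_j\le w_i^2+w_j^2$ gives

$$\ell^TY\Gamma Y\ell\le\sum_iw_i^2\ell_i^2+\rho\sum_{i\ne j}w_iw_j\ell_i\ell_j\le\sum_iw_i^2\big(\ell_i^2+\rho\ell_i(1-\ell_i)\big)=\sum_iw_i^2q(\ell_i).$$

Summing over the design, we get $\operatorname{Tr}(\Gamma YNY)\le\sum_i\gamma_i/b_i$. Since $(K-Y)N(K-Y)\succeq0$, we have $K\succeq2Y-YNY$. Therefore

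$$\Phi_C\ge\sum_i\gamma_i/b_i.\tag2$$

*Step 2: fractional counts lose.* Suppose that $s_i=\nu+t$, with an integer $\nu\ge a$ and $0<t<1$. The convex function $\sum_kq(t_k)$ attains its maximum on $\{(t_k)\in[0,1]^n:\sum_kt_k=s_i\}$ at a vertex. A vertex has only one fractional coordinate, so $b_i\le\nu+q(t)$. Next,

$$(\nu+q(t))(\nu+1-t)=\nu(\nu+1)+t(1-t)\big[1-(1-\rho)(\nu+1-t)\big]<\nu(\nu+1),$$

because $(1-\rho)\nu\ge1$. This shows that

$$\frac1{b_i}>\frac{1-t}\nu+\frac t{\nu+1}.\tag3$$

*Step 3: comparison with the greedy counts.* Let $a_i\ge a$ be the initial counts. Repeatedly increase by one a count that maximizes $\gamma_i/(n_i(n_i+1))$, until the total is $n$. Call the final counts $n_i$, and put $\lambda=\max_i\gamma_i/(n_i(n_i+1))>0$.

The successive maxima are nonincreasing, so

$$\frac{\gamma_i}{n_i(n_i-1)}\ge\lambda\quad\text{whenever }n_i>a_i.\tag4$$

Hence $n_i$ minimizes the convex sequence $\gamma_i/\nu+\lambda\nu$ over the integers $\nu\ge a_i$. If $s_i\ge a_i$, we deduce

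$$\frac{\gamma_i}{b_i}+\lambda s_i\ge\frac{\gamma_i}{n_i}+\lambda n_i.\tag5$$

This follows from (3) when $s_i$ is not an integer, and from $b_i\le s_i$ when it is. The inequality is strict unless every $\ell_i^k$ is $0$ or $1$.

In case (i), every design containing $\mathbf x$ has $s_i\ge a_i$ for all $i$. By (2) and (5),

$$\Phi_C\ge\sum_i\frac{\gamma_i}{n_i}+\lambda\Big(n-\sum_is_i\Big)\ge\sum_i\frac{\gamma_i}{n_i}.$$

The design on the peaks with counts $n_i$ attains this bound. Conversely, equality forces all entries $\ell_i^k$ to be $0$ or $1$, and $\sum_is_i=n$. Every $\ell^k$ is then some $e_i$, so every point is a peak by Lemma 2. The case $m=1$ identifies the sequential rule with the greedy rule above. This proves (i).

*Step 4: proof of (ii).* Take $a_i=a$, which is possible since $n_*\ge ap$. Suppose that $\lambda>\gamma_{\min}/a^2$. Then $n_i-1<a\sqrt{\gamma_i/\gamma_{\min}}$ for every $i$, by (4) if $n_i>a$ and trivially if $n_i=a$. Summing gives $n<n_*$, a contradiction.

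So $\lambda\le\gamma_{\min}/a^2$, and $s\mapsto\gamma_i/s+\lambda s$ is strictly decreasing on $(0,a]$. Since $b_i\le s_i$, inequality (5) also holds, strictly, when $s_i<a$. The end of Step 3 now applies to all nonsingular designs of $n$ points. □

**On the value of $a$.** Suppose that two indices satisfy $Ke_i=e_i/\nu$, $Ke_j=e_j/\nu$, $\gamma_i=\gamma_j=\gamma$ and $\Gamma_{ij}=\rho\gamma$, where $\nu>0$ is real. By (1),

$$G(e_i)=G(e_j)=\frac\gamma{\nu(\nu+1)},\qquad G\Big(\frac{e_i+e_j}2\Big)=\frac{\gamma(1+\rho)}{\nu(2\nu+1)}.\tag6$$

The midpoint is strictly better exactly when $\rho>\nu/(\nu+1)$.

Take $I=\{[0,1],[0,\frac12]\}$, for which $L(\frac38)=\frac12(e_1+e_2)$, and choose $C$ so that $\Gamma$ has the above form. If each peak is observed $\nu$ times with $1\le\nu\le a-2$, then $\nu+1<1/(1-\rho)$, and no peak is optimal.

**Proof of Theorem 4:** Let $U$ be as in Lemma 1, $T_{jk}=h_{\Delta_j}(y_k)$ and $W=\operatorname{diag}(|\Delta_i|)$. Then $UT=Id$. Since $h_\Delta=2\sqrt{|\Delta|}\,\Lambda_\Delta$, we have $F^{-1}=2UW^{1/2}$, and so $\Gamma=4UWU^T$.

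We have $\int h_{\Delta_k}^2=|\Delta_k|/3$. If $\Delta_k\subsetneq\Delta_j$, then $h_{\Delta_j}$ is affine on $\Delta_k$. In that case $\int h_{\Delta_j}h_{\Delta_k}=T_{jk}|\Delta_k|/2$ and $T_{kj}=0$. The Gram matrix of the hats is therefore

$$\tfrac12(TW+WT^T)-\tfrac23W.$$

Multiplying by $U$ on the left and by $U^T$ on the right gives $\Omega:=\int LL^T=\frac12(WU^T+UW)-\frac16\Gamma$. In other words,

$$\Gamma=3(UW+WU^T)-6\,\Omega.$$

By Lemma 1, $\Omega$ has nonnegative entries and $U$ has nonpositive off-diagonal entries. Hence $\Gamma_{ij}\le0$ for $i\ne j$. Also $\gamma_i=6|\Delta_i|-6\Omega_{ii}$, with $0\le\Omega_{ii}\le|\Delta_i|/3$. This proves the first claim.

Now suppose that $n_j=0$ and that the other counts are positive. Add a point $u$, and put $\ell=L(u)$. The new design is nonsingular only if $\ell_j>0$. In that case, with $w_i=e_i-(\ell_i/\ell_j)e_j$,

$$K=\sum_{i\ne j}\frac{w_iw_i^T}{n_i}+\frac{e_je_j^T}{\ell_j^2}.$$

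As $\Gamma_{ij}\le0$, we have $w_i^T\Gamma w_i\ge\gamma_i$. Thus $\operatorname{Tr}(\Gamma K)\ge\sum_{i\ne j}\gamma_i/n_i+\gamma_j$, with equality exactly when $\ell_j=1$, that is, when $u=y_j$. □

**Proof of Theorem 5:** Adding points decreases $v_{\mathbf x}$, and each point of an optimal batch is optimal given the others. So we may assume $m=1$.

Order the peaks increasingly. For a tree, the $L_i$ are the usual piecewise affine hats with knots $0,y_1,\dots,y_p,1$. Thus $N$ is tridiagonal with nonnegative entries. Put $k_i=\sum_jK_{ji}L_j$. Since $\Gamma=\int LL^T$, the matrix $Q=K\Gamma K$ has entries $Q_{ij}=\int k_ik_j$.

The function $s\mapsto G(se_i)$ is strictly increasing on $[0,1]$. This excludes the points of $[0,y_1)$ and $(y_p,1]$.

Consider a cell $[y_i,y_{i+1}]$ of length $6\tau$, and write the corresponding block of $K$ as

$$\begin{pmatrix}\alpha&-\beta\\-\beta&\alpha'\end{pmatrix}.$$

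Its inverse is a Schur complement of $N$, whose off-diagonal entry is $N_{i,i+1}\ge0$. Hence $\beta\ge0$. The argument below is symmetric in the two ends, so assume $\alpha'\le\alpha$. Then $0\le\beta<\alpha\le1$.

The first $i-1$ rows of $NK=Id$ express the first $i-1$ entries of columns $i$ and $i+1$ of $K$ as one fixed vector times their $i$-th entries. Therefore $k_{i+1}=-(\beta/\alpha)k_i$ on $[0,y_i]$. Likewise, $k_i=-(\beta/\alpha')k_{i+1}$ on $[y_{i+1},1]$. So $k_ik_{i+1}\le0$ outside the cell. Integrating over the cell gives

$$Q_{i,i+1}\le\tau(\alpha\alpha'+\beta^2-2\alpha\beta-2\alpha'\beta)\le\tau(\alpha-\beta)^2,\qquad Q_{ii}>2\tau(\alpha^2-\alpha\beta+\beta^2).$$

The last inequality is strict because $k_i$ does not vanish just to the left of $y_i$.

Let $g=\max(G(e_i),G(e_{i+1}))$. Then $g\ge Q_{ii}/(1+\alpha)\ge Q_{ii}/2$. Using $\alpha^2-\alpha\beta+\beta^2\le\alpha^2\le\alpha$, we obtain

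$$(1-\beta)g>\tau(1-\beta)(\alpha^2-\alpha\beta+\beta^2)\ge\tau(\alpha-\beta)^2\ge Q_{i,i+1}.$$

Inside the cell, $\ell=se_i+te_{i+1}$ with $s,t>0$ and $s+t=1$. Comparing coefficients gives

$$G(\ell)=\frac{Q_{ii}s^2+2Q_{i,i+1}st+Q_{i+1,i+1}t^2}{(1+\alpha)s^2+2(1-\beta)st+(1+\alpha')t^2}<g.$$

So every optimal point is a peak.

For sharpness, let $\kappa>1$ and fix $\nu\in(1/\kappa,1)$. For a small $\delta=2^{-j}$, take the smallest tree having $\frac14-\delta$ and $\frac12+\delta$ among its peaks. Then $\frac14-\delta,\frac14,\frac12,\frac12+\delta$ are consecutive peaks. The cardinal functions of $\frac14$ and $\frac12$ have equal $L^2$ norms and correlation $1/(2+8\delta)$. This exceeds $\nu/(\nu+1)$ when $\delta$ is small.

In each of the two adjacent short cells, place one point at which the cardinal function of $\frac14$, respectively $\frac12$, equals $\sqrt\nu$. Add $n$ copies of every peak other than $\frac14$ and $\frac12$. As $n\to\infty$, $K$ tends to the diagonal matrix with entry $1/\nu<\kappa$ at these two peaks and $0$ elsewhere.

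For large $n$, we thus have $v_{\mathbf x}\le\kappa$ on the peaks, while (6) shows that $\frac38$ is strictly better than every peak. □

**Proof of Theorem 6:** Let $\Phi_n$, $N_n$ and $K_n$ refer to the design with $n$ points, where $n\ge n_0$. Put $g_n=\Phi_n-\Phi_{n+1}$ and $\omega=\lambda_{\min}(\Gamma)$. Note that $\operatorname{Tr}K_n\le\Phi_n/\omega$. By (1) and the Cauchy–Schwarz inequality,

$$g_n\ge\max_iG(e_i)\ge\frac{\operatorname{Tr}(K_n\Gamma K_n)}{p+\operatorname{Tr}K_n}\ge\frac{\Phi_n^2}{(p+\Phi_{n_0}/\omega)\operatorname{Tr}\Gamma}=:c\,\Phi_n^2.$$

Hence $1/\Phi_{n+1}-1/\Phi_n\ge c$, so $\Phi_n$ and $\|K_n\|$ are $O(1/n)$. Since $L$ is bounded, (1) gives $g_n=O(1/n^2)$, whereas $\|N_n\|=O(n)$. For large $n$, the form

$$\ell\mapsto\ell^TK_n(\Gamma-g_nN_n)K_n\ell$$

is therefore positive definite.

By (1), this form is at most $g_n$ on $L(E)$, with equality at $L(x_{n+1})$. So $L(x_{n+1})$ is a nonzero extreme point of $\mathcal H$, and Lemma 2 applies. □

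### 6.3 Smooth bases

**Proof of Theorem 7:** Put $A(u)=\bar\Lambda(u)\bar\Lambda(u)^T$. Let $V$ be the span of the matrices $A'(u)$, $0<u<1$, and let $m=\dim V$. We have $m\ge1$ because $\bar\Lambda$ is not constant. Every information matrix with $n$ points lies in the affine space $\mathcal A_n=nA(0)+V$.

*Step 1: a base design.* In case (a), take any nonsingular design $\mathbf x$, and let $J$ denote the whole circle.

In case (b), choose points $z_k\notin J$ such that the vectors $\bar\Lambda(z_k)$ form a basis of the span of $\bar\Lambda(E\setminus J)$. Let $\mathbf x$ consist of a nonsingular design of $p$ points and of $\nu$ copies of each $z_k$. Recall that

$$v(y)=\max_{\theta\neq0}\frac{(\theta^T\bar\Lambda(y))^2}{\theta^TM\theta}.$$

Uniformly in $\mathbf u\in E^m$, we thus have $v_{\mathbf x\cup\mathbf u}=O(1/\nu)$ outside $J$. Testing on the component that vanishes outside $J$ gives $\max v_{\mathbf x\cup\mathbf u}\ge1/(p+m)$. Fix $\nu$ so large that all optimal points of all designs $\mathbf x\cup\mathbf u$ lie in $J$.

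In both cases, an optimal point $z$ for $M=M_{\mathbf x\cup\mathbf u}$ is an interior maximum of $v$. It satisfies $\bar\Lambda(z)\ne0$ and

$$\pi_z(M):=\bar\Lambda(z)^T\operatorname{adj}(M)\bar\Lambda'(z)=0.$$

*Step 2: if $z\in J$ and $\bar\Lambda(z)\neq0$, the polynomial $\pi_z$ does not vanish identically on $\mathcal A_n$.* Otherwise, by homogeneity, it vanishes on every $\mathcal A_{n'}=(n'/n)\mathcal A_n$. In particular it vanishes at $M=M_{\mathbf x}$ and at each $M+A(u)$. The Sherman–Morrison formula then gives

$$\big(\bar\Lambda(z)^TM^{-1}\bar\Lambda(u)\big)\big(\bar\Lambda(u)^TM^{-1}\bar\Lambda'(z)\big)=0\quad\text{for all }u.$$

The first factor is nonzero near $u=z$, so the second vanishes there. Differentiating it at $z$ gives $\bar\Lambda'(z)^TM^{-1}\bar\Lambda'(z)=0$. This contradicts $\bar\Lambda'(z)\ne0$.

*Step 3: avoiding $Z$.* Let $n=|\mathbf x|+m$, and choose $\mathbf u^0\in(0,1)^m$ such that the $A'(u^0_k)$ form a basis of $V$. By the inverse function theorem at $\mathbf u^0$, the matrices $M_{\mathbf x\cup\mathbf u}$ cover a nonempty open subset of $\mathcal A_n$.

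By Step 2, the zero sets of the $\pi_z$, for $z\in Z\cap J$ with $\bar\Lambda(z)\ne0$, are countably many null sets of $\mathcal A_n$. Some $M_{\mathbf x\cup\mathbf u}$ avoids them all, and this design has no optimal point in $Z$. □

**Proof of Proposition 1:** By the discrete Fourier transform, the complex span of the model has the basis

$$\psi_b(x)=\frac{\sum_{\nu\equiv b}c_\nu e^{2\pi i\nu x}}{\sum_{\nu\equiv b}c_\nu},\qquad b\in\mathbb Z/p\mathbb Z.$$

The denominators are positive because the translates are independent. We have $|\psi_b|\le1$ and $\psi_b(k/p)=e^{2\pi ibk/p}$. The cardinal functions of the grid are thus $L_k=p^{-1}\sum_be^{-2\pi ibk/p}\psi_b$, and they are real by uniqueness. Parseval's identity gives

$$\sum_kL_k(x)^2=\frac1p\sum_b|\psi_b(x)|^2\le1.$$

Equality requires $|\psi_{p/2}(x)|=1$. Since $c_{-p/2}=c_{p/2}>0$, this forces $e^{2\pi ipx}=1$. Hence $v_{\mathbf x}=\sum_kL_k^2/n_k\le1/\min_kn_k$, with equality exactly at the least visited grid points. □

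## References

[CDG12] Cohen S., Déjean S. and Gadat S. (2012). Adaptive sequential design for regression on multi-resolution bases. *Statistics and Computing*, 22(3), 753–772.

[DP99] Draper N. R. and Pukelsheim F. (1999). Kiefer ordering of simplex designs for first- and second-degree mixture models. *J. Statist. Plann. Inference*, 79, 325–348.

[E52] Elfving G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23, 255–262.

[F66] Fox B. (1966). Discrete optimization via marginal analysis. *Management Science*, 13, 210–216.

[GJS16] Goos P., Jones B. and Syafitri U. (2016). I-optimal design of mixture experiments. *J. Amer. Statist. Assoc.*, 111, 899–911.

[HT94] Herzberg A. M. and Traves W. N. (1994). An optimal experimental design for the Haar regression model. *Canad. J. Statist.*, 22, 357–364.

[L81] Locher F. (1981). Interpolation on uniform meshes by the translates of one function and related attenuation factors. *Math. Comp.*, 37, 403–416.

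[MP67] Michael E. and Pełczyński A. (1967). Peaked partition subspaces of $C(X)$. *Illinois J. Math.*, 11, 555–562.

[MZWF17] Maronge J. M., Zhai Y., Wiens D. P. and Fang Z. (2017). Optimal designs for spline wavelet regression models. *J. Statist. Plann. Inference*, 184, 94–104.

[S73] Schoenberg I. J. (1973). *Cardinal Spline Interpolation*. SIAM, Philadelphia.

[SV69] Studden W. J. and VanArman D. J. (1969). Admissible designs for polynomial spline regression. *Ann. Math. Statist.*, 40, 1557–1569.

[W12] Wright T. (2012). The equivalence of Neyman optimum allocation for sampling and equal proportions for apportioning the U.S. House of Representatives. *The American Statistician*, 66, 217–224.
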